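# Path following for nonconvex $\ell_2$-regularized M-estimation: global optimality without the Polyak–Łojasiewicz condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized estimators are commonly computed by lowering the penalty in small steps and warm-starting a local solver. Known guarantees that this tracks the global minimum rely on convexity, local strong convexity, or the Polyak–Łojasiewicz (PL) inequality. We prove a global guarantee in a problem where all three fail. We first show that, for a smooth loss in high dimension, bad local minima cannot trap the method unless they are shorter than the global minimizer. We then consider least squares with $n$ Gaussian quadratic measurements, independent responses and $d\ge n$ parameters. Perturbed gradient descent along the ridge path comes within $\epsilon$ of the global minimum at all penalty levels simultaneously, using a number of gradient evaluations that does not depend on the dimension. This includes a range of penalties on which the PL constant tends to zero. The proof determines the limiting minimum and the norm of the shortest approximate interpolant, and shows that these random quadratic systems have no computational gap. For polynomials of any degree, a safeguarded version of the method matches the best Lipschitz algorithm at every radius.

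## 1 Introduction

An $\ell_2$-regularized M-estimator is a solution of

$$\theta(\lambda)\in\arg\min_{\theta\in\mathbb R^d}f_\lambda(\theta),\qquad f_\lambda(\theta)=L_n(\theta)+\tfrac\lambda2\|\theta\|^2,\tag{1}$$

where $L_n$ is an empirical loss. A path following algorithm starts at the origin with a large $\lambda$, decreases $\lambda$ along a grid, and initializes each problem at the previous output. Zhu and Liu [2023] measure the resulting path $\tilde\theta$ by its global approximation error. We use the version

$$\sup_{\lambda\ge0}\big\{f_\lambda(\tilde\theta(\lambda))-\inf f_\lambda\big\},\tag{2}$$

which dominates theirs, since their objective is $f_\lambda/(1+\lambda)$ with $\lambda=1/(e^t-1)$. They control their error for convex losses, and for nonconvex losses satisfying the PL inequality $\|\nabla f_\lambda\|^2\ge2\mu_\lambda(f_\lambda-\inf f_\lambda)$ at each $\lambda$.

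Under either assumption every stationary point is a global minimizer, so warm starts only save time. This leaves open whether path following can guarantee global optimality when stationarity does not.

We show that it can. Lowering the penalty by $\tau$ lowers the objective at $\theta$ by $\tau\|\theta\|^2/2$. An iterate that is at least as long as the global minimizer therefore cannot fall further behind it, however far apart the two points are. This gives a guarantee for general smooth losses (Theorem 1). For Gaussian nonlinear least squares, we next prove a lower bound on the loss over each sphere (Theorem 2). For quadratic models with $n\le d$ the two results match, and (2) is at most $\epsilon$ after a dimension-free number of gradient steps (Theorem 3, our main result). Theorem 4 treats higher degrees.

Approximate paths for convex problems are studied by Giesen et al. [2012], Ndiaye et al. [2019], Zhu and Liu [2021] and Liu and Grigas [2023]. Nonconvex continuation methods are analyzed by Wang et al. [2014] and Hazan et al. [2016], who assume restricted or local strong convexity along the path. In our setting the Hessian at the global minimizer can have eigenvalues arbitrarily close to zero, so there is no stable branch to track.

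The closest work is that of Montanari and Subag [2023], who study the same model on a sphere. They design a model-specific algorithm, message passing followed by Hessian descent, and compute its loss. The curve $U$ in Section 3 is theirs. Montanari and Subag [2026] prove that Lipschitz algorithms cannot improve on it. Their bounds on the true minimum do not match this curve in general, and in high degree there is a real gap. Beyond the replica symmetric range, the minimum has been predicted by the non-rigorous replica method [Urbani, 2023]. We prove that $U$ is the true minimum for quadratic models with $n\le d$, and that ordinary ridge path following attains it.

Several ideas are borrowed. The use of the Hessian edge on growing spheres is due to Subag [2021], who proved global optimality of Hessian descent for a class of spherical spin glasses. Our saddle escape step is a discrete version of an argument of Sellke [2023]; see also Jin et al. [2017]. We exclude approximate critical points by a first moment computation, in the spirit of Huang and Sellke [2023] and Montanari and Saeed [2026]. The sources of the lower bound are given after Theorem 2.

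Section 2 presents the algorithm and its general guarantee. Section 3 treats quadratic models, Section 4 treats higher degrees, and Section 5 discusses limitations. Proofs are in the supplementary material.

## 2 Path following algorithms

---

**Algorithm 1** Path following with perturbed warm starts.

**Input:** $\lambda_{\max}>\lambda_{\min}$, integers $N,J$, and $\sigma,M>0$.

1. Set $\theta_0=0$, $\ell=\lambda_{\max}-\lambda_{\min}$ and $\lambda_k=\lambda_{\max}-k\ell/N$.
2. For $k=0,\dots,N-1$, draw $z_k\sim N(0,I_d/d)$. Starting at $\theta_k+\sigma z_k$, take $J$ gradient steps of size $1/M$ on $f_{\lambda_{k+1}}$. Call the result $\theta_{k+1}$.

**Output:** $\tilde\theta(\lambda)=\theta_k$ on $(\lambda_{k+1},\lambda_k]$, with $\tilde\theta(\lambda)=0$ for $\lambda>\lambda_{\max}$ and $\tilde\theta(\lambda)=\theta_N$ for $\lambda\le\lambda_{\min}$.

---

Following Sellke [2023], call $\theta$ a *$\delta$-local minimizer* of $f$ if $\|\nabla f(\theta)\|\le\delta$ and at most $\delta d$ eigenvalues of $\nabla^2f(\theta)$ are below $-\delta$.

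**Assumption (A1).** There are $R,M\ge1$ such that, for each $\lambda\in[\lambda_{\min},\lambda_{\max}]$, the set $\{f_\lambda\le L_n(0)+1\}$ lies in the ball of radius $R$. On the ball of radius $R+1$, the gradient and Hessian of $f_\lambda$ have norm at most $M$, and the Hessian is $M$-Lipschitz.

**Theorem 1.** *Assume (A1), and let $\epsilon,\delta\in(0,1)$. Let $r:[\lambda_{\min},\lambda_{\max}]\to[0,R^2]$ be nonincreasing, and put $V(\lambda)=L_n(0)-\frac12\int_\lambda^{\lambda_{\max}}r(s)\,ds$. Suppose that, for each $\lambda$ in this interval, every $\delta$-local minimizer $\theta$ of $f_\lambda$ satisfies*

$$f_\lambda(\theta)\le V(\lambda)+\epsilon\qquad\text{or}\qquad\|\theta\|^2\ge r(\lambda)-\epsilon/\ell.\tag{3}$$

*Then there are $N,J,1/\sigma$, depending only and at most polynomially on $M,R,\ell,1/\epsilon,1/\delta$, such that*

$$f_\lambda(\tilde\theta(\lambda))\le V(\lambda)+3\epsilon\quad\text{for all }\lambda\in[\lambda_{\min},\lambda_{\max}]$$

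*with probability at least $1-2Ne^{-c\delta d}$, where $c>0$ is an absolute constant.*

The main case is $r(\lambda)=\|\theta(\lambda)\|^2$. The concave function $\lambda\mapsto\min f_\lambda$ has supergradient $r(\lambda)/2$. Hence $V(\lambda)$ equals $\min f_\lambda$ plus the initialization error $L_n(0)-\min f_{\lambda_{\max}}$.

The PL inequality forces the first alternative in (3) when $\delta$ is small. The second alternative allows any number of arbitrarily bad local minima, provided none is shorter than the global minimizer. The algorithm does not need to know $r$.

## 3 Global optimality for quadratic models

Let $\xi(q)=\sum_j\xi_jq^j$ be a polynomial of degree at least two, with all $\xi_j\ge0$ and $\xi_0>0$. Consider

$$L_n(\theta)=\frac1{2n}\sum_{i=1}^nF_i(\theta)^2,\qquad F_i(\theta)=\sum_j\sqrt{\xi_j}\,\langle G_i^{(j)},\theta^{\otimes j}\rangle,\tag{4}$$

where all tensor entries are independent standard Gaussians. In degree two, this is the regression problem with residuals $\theta^\top A_i\theta+x_i^\top\theta-y_i$, where $A_i,x_i,y_i$ are independent and Gaussian. We let $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$, and write w.h.p. for "with probability tending to one".

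For $b,c\ge0$, define

$$\Lambda_{b,c}(k)=\frac1{\alpha k}-\frac b{1+bk}+ck,\qquad \mathsf e(b,c)=\inf_{k>0}\Lambda_{b,c}(k).$$

If $\xi_1>0$, let $q_1$ be the unique root of $q\xi'(q)/\xi(q)+q\xi''(q)/\xi'(q)=1$. If $\xi_1=0$, let $q_1=0$. Define the continuous function $U$ by

$$U(q)=\Big(\sqrt{\xi(q)}-\sqrt{q\xi'(q)/\alpha}\Big)^2\quad(q\le q_1),\qquad U'(q)=-\mathsf e\big(\xi'(q),U(q)\xi''(q)\big)\quad(q\ge q_1)\tag{5}$$

up to its first zero $q_*\in(0,\infty]$, and by $U=0$ afterwards. Then $U(1)/2$ is the algorithmic energy of Montanari and Subag [2023].

To control (2), we need a lower bound that holds for every parameter vector.

**Theorem 2.** *Let $Q>0$, and let $\chi:[0,Q]\to(0,\infty)$ be Lipschitz, nonincreasing and concave. Put*

$$\Delta(q)=1+\xi'(q)\chi(q)+\int_q^Q\xi''\chi,\qquad \mathcal P_Q(\chi)=\frac{\xi(0)}{\Delta(0)}+\int_0^Q\Big(\frac{\xi'}{\Delta}-\frac1{\alpha\chi}\Big).$$

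*For every $\epsilon>0$, w.h.p. $\min_{\|\theta\|^2=Q}2L_n(\theta)\ge\mathcal P_Q(\chi)-\epsilon$.*

The functional is a zero-temperature replica formula of Crisanti–Sommers type. The proof uses the interpolation of Guerra [2003], whose remainder has no sign in this model. As in Mourrat [2021], we examine it only at an extremum over auxiliary fields. There, a covariance estimate of the kind proved by Eldan [2020] gives the overlap concentration we need.

**Theorem 3.** *Let $\xi$ have degree two, let $\alpha\le1$, and put $v(\lambda)=\frac12\min_{q\ge0}\{U(q)+\lambda q\}$.*

*(i) For every $\epsilon>0$, there are inputs of Algorithm 1, depending only on $(\xi,\alpha,\epsilon)$, such that w.h.p.*

$$\sup_{\lambda\ge0}\big\{f_\lambda(\tilde\theta(\lambda))-\inf f_\lambda\big\}\le\epsilon\qquad\text{and}\qquad\sup_{\lambda\ge0}\big|\inf f_\lambda-v(\lambda)\big|\le\epsilon.$$

*(ii) If $q_1<q_*$ and $0<\lambda<-U'(q_1)$, then the largest PL constant of $f_\lambda$ tends to zero in probability.*

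*(iii) We have $q_*<\infty$. For every $\epsilon>0$ and suitable dimension-free inputs, w.h.p. the computed path contains a point with $L_n\le\epsilon$ and $\|\theta\|^2\le q_*+\epsilon$. On the other hand, w.h.p. $L_n$ exceeds a positive constant throughout $\{\|\theta\|^2\le q_*-\epsilon\}$. When $\xi_1=0$,*

$$q_*=\sqrt{\frac{\alpha\xi_0}{2\xi_2}}\;\exp\left(\int_0^1\frac{3\alpha w(1-w)}{2-3\alpha w^2+\alpha w^3}\,dw\right).\tag{6}$$

Part (i) is the guarantee of Zhu and Liu [2023] over the whole path, and part (ii) shows that no dimension-free PL constant underlies it. The condition $q_1<q_*$ always holds if $\xi_1=0$ or $\alpha=1$.

The proof also shows that $U(q)$ bounds $2L_n$ from below on every sphere. Thus, for quadratic systems with $\alpha\le1$, approximate solutions exist only when they can be found efficiently. For example, when $\alpha=1$ and $\xi_1=0$, formula (6) gives $q_*\approx1.204\sqrt{\xi_0/\xi_2}$. The replica symmetric bound, which is Theorem 2 with constant $\chi$, gives only $q_*\ge\sqrt{\xi_0/\xi_2}$.

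## 4 Extensions to models of higher degree

For general $(\xi,\alpha)$, the curve $U$ need not be convex, so a ridge penalty alone may skip some radii. We therefore apply Algorithm 1 to $L_n+\frac K3\|\theta\|^3$ and allow negative $\lambda$. The stationary points of this problem are stationary points of (1) with penalty $\lambda+K\|\theta\|$.

For $q_1<q<q_*$, let $\kappa(q)$ minimize $\Lambda_{\xi'(q),U(q)\xi''(q)}$. Call $Q\in(0,q_*)$ *regular* if $Q\le q_1$, or if

$$q\mapsto\kappa(q)\exp\Big(\int_q^Q\xi''\kappa\Big)\quad\text{is concave on }(q_1,Q].\tag{7}$$

This plays the role of the concavity condition in Subag [2021].

**Theorem 4.** *Let $\xi$ and $\alpha$ be arbitrary, $0<Q_0<Q<q_*$ and $\epsilon>0$. There are dimension-free $K$ and inputs such that, w.h.p., for all $q\in[Q_0,Q]$ the point $\theta=\tilde\theta(-U'(q)-K\sqrt q)$ satisfies*

$$\big|\|\theta\|^2-q\big|\le\epsilon,\qquad 2L_n(\theta)\le U(q)+\epsilon.$$

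*If $Q$ is regular, then also $L_n(\theta)\le\min_{\|\theta'\|^2=q}L_n(\theta')+\epsilon$.*

By Montanari and Subag [2026], applied to $\xi(q\,\cdot)$, the value $U(q)$ is optimal among Lipschitz algorithms on the sphere of squared radius $q$. A single run therefore attains this benchmark at all these radii. Our proofs do not use their hardness result.

## 5 Discussion

Path following can remain globally optimal after the path has lost all uniform conditioning. It suffices that bad local minima are not short.

Our results have three limitations. The iteration counts in Theorems 3 and 4 are dimension-free, but a compactness argument leaves their dependence on $\epsilon$ unspecified. The responses in (4) are independent of the design, so the results concern optimization and interpolation capacity; a planted signal would add a second state variable. Finally, we have not proved that a cold start fails in the quadratic model.

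# Supplementary Material

Constants $C$ do not depend on $d$. We write $I(x)=x-1-\log x$. Unless an argument is shown, $\xi$, $U$ and their derivatives are evaluated at $q$.

## S1 Preliminary results

**Derivative bounds.** By a net argument, a Gaussian tensor of fixed order and format $n\times d\times\dots\times d$ has injective norm $O(\sqrt n)$ w.h.p. Hence, on any fixed ball, $L_n$ and its first three derivatives are w.h.p. bounded by $C$. We work on this event whenever we use smoothness.

**The limiting spectrum.** Let $X$ be an $n\times d$ matrix with independent $N(0,1/n)$ entries. Let $S$ be an independent GOE matrix with off-diagonal variance $1/n$. The spectral distribution of $bX^\top X+\sqrt c\,S$ converges in probability, in Wasserstein distance $W_1$, to the law $\nu_{b,c}$ with R-transform $b/(1-bz/\alpha)+cz/\alpha$ [Anderson et al., 2010, Chapter 5]. For $c>0$ this law has no atoms [Biane, 1997].

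Let $c>0$. Then $\Lambda_{b,c}'(k)\le0$ exactly when

$$\alpha k^2\big(b^2/(1+bk)^2+c\big)\le1.\tag{S1}$$

The left side is increasing, so $\Lambda_{b,c}$ has a unique minimizer $k_e$, at which equality holds.

The R-transform gives $\int(t+\Lambda_{b,c}(k))^{-1}d\nu_{b,c}=\alpha k$ for small $k$. A Stieltjes transform is analytic off the support and cannot be continued through its endpoint. The identity therefore persists up to $k_e$, and the left endpoint of $\nu_{b,c}$ is $-\mathsf e(b,c)$. The endpoint formula extends to $c=0$ by continuity. Integrating the identity gives, for $0<k\le k_e$,

$$\int\log(t+\Lambda_{b,c}(k))\,d\nu_{b,c}=-\log(\alpha k)+\alpha\log(1+bk)-\frac{\alpha bk}{1+bk}+\frac{\alpha ck^2}2.\tag{S2}$$

**Lemma S1.** *Uniformly over $\theta$ in a fixed ball, the $W_1$ distance between the spectral distribution of $\nabla^2L_n(\theta)$ and $\nu_{\xi',u\xi''}$ tends to zero in probability. Here $q=\|\theta\|^2$ and $u=2L_n(\theta)$.*

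*Proof.* Fix $\theta\ne0$. The values $F_i(\theta)$, the gradients restricted to $\theta^\perp$, and the Hessians restricted to $\theta^\perp$ are independent. Given $F(\theta)$, the restriction of $\nabla^2L_n(\theta)$ to $\theta^\perp$ is thus $\xi'X^\top X+\sqrt{u\xi''}\,S$, with $(X,S)$ as above in dimension $d-1$.

Fix $\eta>0$. Let $\mathcal T$ be the set of pairs with Frobenius norms at most $C\sqrt d$ for which the $W_1$ distance to $\nu_{b,c}$ is at most $\eta$ for all $b,c\le C$. Its probability tends to one. By Gaussian concentration, $(X,S)$ is within Frobenius distance $\eta\sqrt d$ of $\mathcal T$, except with probability $e^{-\eta^2nd/2}$.

Such a perturbation changes the matrix by at most $C\eta d$ in nuclear norm, and hence changes its spectral distribution by at most $C\eta$. A union bound over an $\eta$-net of size $(C/\eta)^d$, interlacing and the derivative bounds finish the proof. ∎

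## S2 Some properties of the limiting path

The function $q\xi'/\xi+q\xi''/\xi'=q(\log\xi\xi')'$ is strictly increasing, because $\xi\xi'$ has nonnegative coefficients and is not a monomial. So $q_1$ is well defined. The right side of the differential equation in (5) is continuous, locally Lipschitz in $U>0$, and at most $\xi'$. So $U$ is well defined.

For $0<q\le q_1$ with $q<q_*$, put $\kappa=\sqrt{q/(\alpha\xi'U)}$. Throughout $(0,q_*)$, write

$$T=1+\kappa\xi',\qquad Z=T/\kappa,\qquad w=\xi'/Z=1-1/T\in(0,1).$$

**Lemma S2.** *(i) On $(0,q_*)$, the function $\kappa$ is continuous and $U'=-\Lambda_{\xi',U\xi''}(\kappa)$.*

*(ii) On $(q_1,q_*)$,*

$$U''=\frac{\xi''}{T^2}-\kappa(\xi''U'+\xi'''U),\qquad Z'=\frac{\alpha(1-w)(3\xi'\xi''+\xi'''UT^2)}{2Z(1-\alpha w^3)}>0.\tag{S3}$$

*(iii) If $Q$ is regular, then some $\chi$ allowed in Theorem 2 has $\mathcal P_Q(\chi)=U(Q)$.*

*Proof.* (i) For $q\le q_1$ we have $T=\sqrt{\xi/U}$, and the formula for $U'$ follows by differentiation. At $k=\kappa$, the left side of (S1) equals $q\xi'/\xi+q\xi''/\xi'$. This is $1$ at $q_1$, so the two definitions of $\kappa$ agree there.

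(ii) By the implicit function theorem, $\kappa$ is differentiable on $(q_1,q_*)$. The formula for $U''$ follows from the envelope theorem. Equality in (S1) reads

$$U\xi''\kappa^2=1/\alpha-w^2,\qquad\text{equivalently}\qquad\xi''UT^2=Z^2/\alpha-\xi'^2.\tag{S4}$$

In particular $\alpha w^3<1$ and $U'=\xi'/T^2-2U\kappa\xi''$. Since $\kappa^2Z'=\kappa^2\xi''-\kappa'$, we obtain $(UT^2)'=\xi'-2UT\xi'\kappa^2Z'$. Differentiating the second identity in (S4), and using the first, gives the formula for $Z'$.

(iii) For $0<q\le q_1$ we have $\xi/T-q/(\alpha\kappa)=U$. So if $Q\le q_1$, the constant $\chi=\kappa(Q)$ works.

Otherwise put $E(q)=\exp\int_q^Q\xi''\kappa$ and $\chi=\kappa E$ on $(q_1,Q]$. Then $\chi'=-\chi\kappa Z'<0$. By (7), the constant extension of $\chi$ to $[0,q_1]$ is allowed in Theorem 2. On $(q_1,Q]$ we have $E=1+\int_q^Q\xi''\chi$, so $\Delta=TE$. By (i),

$$\xi'/\Delta-1/(\alpha\chi)=(U/E)'.$$

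On $[0,q_1]$, the function $\Delta$ is constant. The first term of $\mathcal P_Q$ and the integral over $[0,q_1]$ therefore sum to $U(q_1)/E(q_1)$. Since $E(Q)=1$, the total is $U(Q)$. ∎

**Lemma S3.** *Let $\xi$ have degree two and $\alpha\le1$. Then $q_*<\infty$, the function $U$ is strictly decreasing and strictly convex on $[0,q_*]$, and every $Q\in(0,q_*)$ is regular. If $\xi_1=0$, then (6) holds.*

*Proof.* By Lemma S2(i), $-\kappa U'=1/\alpha-w+U\xi''\kappa^2>0$. Thus (S3) gives $U''>0$ above $q_1$. Below $q_1$ we have $q\xi'\le\xi$, so

$$(\sqrt U)''=\frac{4\xi_0\xi_2-\xi_1^2}{4\xi^{3/2}}+\frac{\xi_1^2}{4\sqrt\alpha\,(q\xi')^{3/2}}>0.$$

This proves strict convexity.

On $(q_1,q_*)$, equation (S3) becomes

$$Z'=\frac{3\alpha w(1-w)\xi''}{2(1-\alpha w^3)},\qquad\text{whence}\qquad\frac{w'}w=\frac{\xi''}{\xi'}\cdot\frac{2-3\alpha w^2+\alpha w^3}{2(1-\alpha w^3)}.\tag{S5}$$

The last fraction is at least $1/2$, because $3w^2-2w^3\le1$. So $w/\sqrt{\xi'}$ is nondecreasing. As $w<1$, this forces $q_*<\infty$.

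The function $-\chi'=\chi\kappa Z'$ is a constant multiple of $\chi w/\{Z(1-\alpha w^3)\}$. Hence

$$\big(\log(-\chi')\big)'=\frac{w'}w\cdot\frac{1+2\alpha w^3}{1-\alpha w^3}-\frac{(2-w)Z'}{(1-w)Z}=\frac{\xi''}{\xi'}\cdot\frac{1-\alpha(\frac92w^2-4w^3)-\frac12\alpha^2w^6}{(1-\alpha w^3)^2}.$$

The last numerator decreases in $\alpha$. At $\alpha=1$ it equals $(1-w)^3(1+3w+\frac32w^2+\frac12w^3)>0$. This proves (7).

Finally, let $\xi_1=0$. Then $\xi''/\xi'=1/q$, and (S5) gives

$$d\log(q/w)=\frac{3\alpha w(1-w)}{2-3\alpha w^2+\alpha w^3}\,dw.$$

By (S4), $w\to0$ and $q/w\to\sqrt{\alpha\xi_0/(2\xi_2)}$ as $q\to0$, while $w\to1$ as $q\to q_*$. Integration yields (6). ∎

## S3 Proof of Theorem 1

Let $\Gamma^2=24M^2R^2\ell/\epsilon$. Let $J$ be the least positive integer with $(1+\delta/(2M))^{J-1}\delta^{3/2}\ge4\Gamma$, and put $\rho=2+J\Gamma$. Set $\sigma^2=\epsilon/(12MN)$, where $N\ge\ell R^2/\epsilon$ is large enough that $8M^2\rho^2\sigma\le\delta^{5/2}$. These choices are polynomially bounded.

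*One grid point.* Write $f=f_{\lambda_{k+1}}$ and $\theta=\theta_k$. Let $y_0,\dots,y_J$ be the iterates, and put $g_j=\nabla f(y_j)$. Assume $\|z_k\|\le2$ and, inductively, $f_{\lambda_k}(\theta_k)\le L_n(0)+k\epsilon/(2N)$.

Then $f(y_0)\le L_n(0)+1$. Steps from this sublevel set have length at most one. By (A1) and the descent lemma, all iterates stay in it. Moreover,

$$f(y_0)\le f(\theta)+2\sigma\|g_0\|+2M\sigma^2,\qquad f(y_{j+1})\le f(y_j)-\frac{\|g_j\|^2}{2M}.$$

Since $2\sigma\|g_0\|\le\|g_0\|^2/(4M)+4M\sigma^2$, we get

$$f(\theta_{k+1})\le f(\theta_k)+\frac\epsilon{2N}-\frac1{4M}\sum_{j<J}\|g_j\|^2.\tag{S6}$$

This also closes the induction.

Suppose that $\theta$ is not a $\delta$-local minimizer of $f$. We claim that, except with probability $e^{-c\delta d}$, some $j<J$ has $\|g_j\|\ge\Gamma\sigma$.

If there is no such $j$, then $\|y_j-\theta\|\le\rho\sigma$ for all $j$, and $\|\nabla f(\theta)\|\le(\Gamma+2M)\sigma\le\delta$. So $H=\nabla^2f(\theta)$ has more than $\delta d$ eigenvalues below $-\delta$. Let $\Pi$ project onto their eigenspace. By Anderson's inequality and a chi-square bound, except with probability $e^{-c\delta d}$,

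$$\|\Pi(\nabla f(\theta)+\sigma Hz_k)\|\ge\delta^{3/2}\sigma/2.$$

Each $g_j$ is within $M\rho^2\sigma^2/2$ of $\nabla f(\theta)+H(y_j-\theta)$. Hence $\|\Pi g_0\|\ge\delta^{3/2}\sigma/4$, and inductively

$$\|\Pi g_{j+1}\|\ge(1+\delta/M)\|\Pi g_j\|-M\rho^2\sigma^2\ge(1+\delta/(2M))\|\Pi g_j\|.$$

This contradicts the choice of $J$ and proves the claim. In this case, the subtracted term in (S6) is at least $\ell R^2/(2N)$.

*The whole path.* Put $E_k=f_{\lambda_k}(\theta_k)-V(\lambda_k)$, so that $E_0=0$. Since $r$ is nonincreasing,

$$f_{\lambda_{k+1}}(\theta_k)-V(\lambda_{k+1})\le E_k+\frac\ell{2N}\big(r(\lambda_{k+1})-\|\theta_k\|^2\big).$$

If $\theta_k$ is not a $\delta$-local minimizer of $f_{\lambda_{k+1}}$, the decrease in (S6) cancels the last term. If it is one, then (3) bounds the left side by $\epsilon$ or by $E_k+\epsilon/(2N)$. In every case,

$$E_{k+1}\le\max(E_k,\epsilon)+\epsilon/N.$$

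Thus $E_k\le2\epsilon$ for all $k$. Between grid points the error grows by at most $\ell R^2/(2N)\le\epsilon$. A union bound over $k$ finishes the proof. ∎

## S4 Proof of Theorem 2

**Step 1: a bound at positive temperature.** Fix $\beta>0$, and let $\mathcal Z=\mathbb E_\theta e^{-\beta nL_n(\theta)}$, with $\theta$ uniform on $\{\|\theta\|^2=Q\}$. Fix

$$0<\zeta_0<\dots<\zeta_k=1,\qquad0=t_{-1}=t_0\le\dots\le t_{k-1}<t_k=Q.$$

Put $\sigma_0^2=\xi(0)$ and $\sigma_j^2=\xi(t_j)-\xi(t_{j-1})$ for $j\ge1$. Define

$$D_j=\sum_{i\ge j}\zeta_i(t_i-t_{i-1}),\qquad\Delta_j=1+\beta\sum_{i\ge j}\zeta_i\sigma_i^2,$$

$$\mathcal S=\frac12\sum_{j<k}\frac1{\zeta_j}\log\frac{D_j}{D_{j+1}},\qquad\mathcal E=\frac\alpha2\sum_{j\le k}\frac1{\zeta_j}\log\frac{\Delta_j}{\Delta_{j+1}}.$$

Steps 2–5 prove

$$\limsup_{d\to\infty}\frac1{d\zeta_0}\log\mathbb E\mathcal Z^{\zeta_0}\le\mathcal S-\mathcal E.\tag{S7}$$

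Inserting a value between $\zeta_j$ and $\zeta_{j+1}$, with $t_j$ repeated, changes neither side. So we may take the gaps $\pi_j=\zeta_{j+1}-\zeta_j$ as small as we wish. In Steps 4 and 5, constants $C$ do not depend on this refinement or on the parameter $\eta$ introduced below.

**Step 2: the interpolation.** Take independent standard Gaussian vectors $z_0,\dots,z_k\in\mathbb R^n$ and $h_0,\dots,h_{k-1}\in\mathbb R^d$. Assign $z_j$ and $h_j$ to level $j$, the coefficients of $F$ to level $0$, and $\theta$ to level $k$. Let $\mathcal F_j$ be generated by the variables of level at most $j$. For $p\in[0,1]$ and $a\in\mathbb R^k$, set

$$\rho=\sqrt p\,F(\theta)+\sqrt{1-p}\sum_j\sigma_jz_j,\qquad e_j=\frac{\langle h_j,\theta\rangle}{\sqrt d},\qquad X=-\frac\beta2\|\rho\|^2+d\sum_{j<k}a_je_j.$$

Define $X_k=X$ and $X_{j-1}=\zeta_j^{-1}\log\mathbb E[e^{\zeta_jX_j}\mid\mathcal F_{j-1}]$, and write $\mathcal N(X)=X_{-1}$.

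Let $\mathbf E$ denote expectation under the probability density

$$\exp\sum_{j\le k}\zeta_j(X_j-X_{j-1})=\exp\Big(X-\sum_{j<k}\pi_jX_j-\zeta_0X_{-1}\Big),$$

and let $\mathbf E_j=\mathbf E[\,\cdot\mid\mathcal F_j]$. Derivatives in a parameter, or in a variable of level at most $j$, satisfy $\partial X_j=\mathbf E_j\partial X$.

The differences $(X+Y)_j-X_j$ obey the same recursion under $\mathbf E$. Since $\zeta_j\ge\zeta_0$, Jensen's inequality gives

$$\zeta_0^{-1}\log\mathbf Ee^{\zeta_0Y}\le\mathcal N(X+Y)-\mathcal N(X).\tag{S8}$$

Put $m_j=\mathbf E_j\theta$, $\bar q_j=\mathbf E\|m_j\|^2$ and $y=\beta\rho/\sqrt d$. Let $\mathbf E^{(i)}$ average over two copies that are conditionally independent given $\mathcal F_i$, the second marked by a prime. Gaussian integration by parts against the density above gives

$$\mathbf E_{j-1}e_j=a_j\Big(Q-\sum_{i=j}^{k-1}\pi_i\mathbf E_{j-1}\|m_i\|^2\Big),\tag{S9}$$

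$$\frac1d\,\partial_p\mathcal N(X)=-\frac12\sum_{i<k}\pi_i\,\mathbf E^{(i)}\Big[\langle y,y'\rangle\big\{\xi(\langle\theta,\theta'\rangle)-\xi(t_i)\big\}\Big].\tag{S10}$$

In (S10), the one-copy terms cancel because $\sum_j\sigma_j^2=\xi(Q)$. The formula extends to $p=1$ by continuity.

**Step 3: the endpoint $p=0$.** Here the two terms of $X$ involve independent variables, so $\mathcal N$ is additive. Successive Gaussian integrals show that the first term contributes $-n\mathcal E/\alpha$.

For the second term, put

$$c_j=Q-\sum_{i=j}^{k-1}\pi_it_i=D_j+\zeta_jt_{j-1}=D_{j+1}+\zeta_jt_j,$$

and set $b_0=1/D_0$ and $b_{j+1}=b_j+\zeta_ja_j^2$. Note that $b_kQ\ge1$.

The spherical average of an exponential increases with the radius. Comparing $\theta$ with an $N(0,I_d/(b_kd))$ vector, and using the chi-square density, therefore gives for every $h$

$$\log\mathbb E_\theta e^{\sqrt d\langle h,\theta\rangle}\le\frac{\|h\|^2}{2b_k}-\log\mathbb P(\chi_d^2\ge db_kQ)\le\frac{\|h\|^2}{2b_k}+\frac d2I(b_kQ)+\log(Cdb_kQ).$$

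Integrating $h_{k-1},\dots,h_0$ now bounds $\frac2d\mathcal N(d\sum a_je_j)-\sum c_ja_j^2$, up to the logarithmic error, by

$$I(b_kQ)+\sum_{j<k}\frac1{\zeta_j}\Big\{\log\frac{b_{j+1}}{b_j}-c_j(b_{j+1}-b_j)\Big\}=2\mathcal S+\log\frac{D_k}Q-\sum_{j=1}^k\Big(\frac1{\zeta_{j-1}}-\frac1{\zeta_j}\Big)I(b_jD_j).$$

The equality is summation by parts. Since $I\ge0$ and $D_k\le Q$, for all $a$ we have

$$\frac1d\mathcal N\Big(d\sum_ja_je_j\Big)-\frac12\sum_jc_ja_j^2\le\mathcal S+\frac Cd\log\big(d(2+\|a\|^2)\big).\tag{S11}$$

**Step 4: concentration at a maximizer.** Given $\varepsilon\in(0,1)$ and $0<\eta\le\varepsilon/k$, define

$$\Phi(p,a)=\frac1d\mathcal N(X)-\frac12\sum_jc_ja_j^2+\eta\sum_j(a_j-a_j^2)-\varepsilon p.$$

The first term of $X$ is nonpositive, so (S11) shows that $\Phi$ attains its maximum. We work at a maximizer. There $\Phi\ge\Phi(0,0)\ge-C$. Applying (S8) with $Y=\beta\|\rho\|^2/2$, together with (S11), gives $\mathbf Ee^{\zeta_0Y}\le e^{Cd}$. Hence $\mathbf E\|y\|^4\le C$.

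Since $\mathcal N(X)$ is even in each $a_j$, we have $a_j\ge0$. Stationarity in $a_j$ and (S9) give

$$\sum_{i=j}^{k-1}\pi_i(\bar q_i-t_i)=\frac\eta{a_j}-2\eta\ge-2\eta,\qquad a_j\ge\frac\eta{Q+2\eta}.\tag{S12}$$

Maximality also gives $\mathcal N(X+sde_j)-\mathcal N(X)\le d(\gamma_js+Cs^2)$ for some $\gamma_j$ and all real $s$. By (S8), the variance of $e_j$ is $O(1/d)$.

Subtracting consecutive cases of (S9), with $e_k/a_k$ read as $Q$, gives

$$\pi_j\mathbf E_{j-1}\|m_j\|^2=\mathbf E_{j-1}[e_{j+1}/a_{j+1}-e_j/a_j].$$

So $\mathbf E_{j-1}\|m_j\|^2$ concentrates at $\bar q_j$. By Jensen's inequality,

$$\mathbf E\big(\|m_{j-1}\|^2-\bar q_j\big)_+=o(1),\qquad1\le j\le k,\tag{S13}$$

where the case $j=k$ is trivial because $\bar q_k=Q$.

Next, for $j<k$, differentiating the recursion twice gives

$$\nabla_{h_j}^2X_j=da_j^2\sum_{i>j}\zeta_i\,\mathbf E_j(m_i-m_{i-1})^{\otimes2}\succeq da_j^2\zeta_0\,\mathbf E_j(\theta-m_j)^{\otimes2}.$$

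Given the other variables of level at most $j$, the vector $h_j$ has density proportional to $\exp(-\|h_j\|^2/2+\zeta_jX_j)$. Its Fisher information matrix is positive semidefinite, so $\zeta_j\mathbf E_{j-1}\nabla^2_{h_j}X_j\preceq I_d$. Therefore

$$\mathbf E_{j-1}(\theta-m_j)^{\otimes2}\preceq I_d/(da_j^2\zeta_0^2).$$

Under $\mathbf E^{(i)}$, it follows that $\langle\theta,\theta'\rangle-\langle m_{i+1},m_{i+1}'\rangle\to0$ in $L^2$. By (S13), we then have $\langle\theta,\theta'\rangle\le\bar q_{i+2}$ up to an error vanishing in $L^1$, where $\bar q_{k+1}=Q$. The mean of $\langle\theta,\theta'\rangle$ is $\bar q_i$, which is nondecreasing in $i$. Thus

$$\sum_i\pi_i\mathbf E^{(i)}\big|\langle\theta,\theta'\rangle-\bar q_i\big|\le2\sum_i\pi_i(\bar q_{i+2}-\bar q_i)+o(1)\le4Q\max_i\pi_i+o(1).\tag{S14}$$

**Step 5: the sign of the derivative.** The numbers $r_i=\mathbf E^{(i)}\langle y,y'\rangle=\mathbf E\|\mathbf E_iy\|^2$ are nonnegative, nondecreasing and at most $C$. Use (S14), the Cauchy–Schwarz inequality and $\mathbf E\|y\|^4\le C$ to replace $\langle\theta,\theta'\rangle$ by $\bar q_i$ in (S10). Convexity of $\xi$ on $[0,\infty)$ then gives

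$$\frac1d\partial_p\mathcal N(X)\le-\frac12\sum_i\pi_ir_i\xi'(t_i)(\bar q_i-t_i)+C\sqrt{\max_i\pi_i}+o(1).$$

The sequence $r_i\xi'(t_i)$ is nonnegative and nondecreasing. By summation by parts and (S12), the first term is at most $C\eta$.

Choose the gaps $\pi_i$, and then $\eta$, so small that $\partial_p\Phi<0$ at the maximizer for all large $d$. The maximizer must then have $p=0$. By Step 3,

$$\frac1{d\zeta_0}\log\mathbb E\mathcal Z^{\zeta_0}-\varepsilon=\Phi(1,0)\le\mathcal S-\mathcal E+\varepsilon/4+o(1).$$

This proves (S7).

**Step 6: zero temperature.** Let $\zeta(t)=\zeta_j$ on $(t_{j-1},t_j]$. Put $D(t)=\int_t^Q\zeta$ and $\Delta_\beta(t)=1+\beta\int_t^Q\zeta\xi'$. Then

$$2\mathcal S=\int_0^{t_{k-1}}\frac1D,\qquad\frac{2\mathcal E}{\alpha\beta}\longrightarrow\frac{\xi(0)}{\Delta_\beta(0)}+\int_0^Q\frac{\xi'}{\Delta_\beta}\quad\text{as }\zeta_0\to0.$$

For large $\beta$, take $t_{k-1}=Q-\chi(Q)/\beta$. On $[0,t_{k-1}]$, let $\zeta$ approximate $-\chi'/\beta$ to within $\beta^{-2}$ in $L^1$. This is possible because $-\chi'$ is bounded, nonnegative and nondecreasing.

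As $\beta\to\infty$, we have $\beta D\to\chi$ and $\Delta_\beta\to\Delta$ on $[0,Q)$. For large fixed $\beta$ and small $\zeta_0$, (S7) and Markov's inequality therefore give, w.h.p.,

$$\frac2{n\beta}\log\mathcal Z\le-\mathcal P_Q(\chi)+\epsilon/2.$$

Integrating over a cap of radius $1/\beta$ around a minimizer shows that the left side is at least $-\min2L_n-C(\log\beta)/\beta$. The theorem follows. ∎

## S5 Local minimizers in the Gaussian model

Let $q,u\ge0$ and $\mu\in\mathbb R$. Call $(q,u,\mu)$ *excluded* if, for some $\delta>0$, w.h.p. $f_\mu$ has no $\delta$-local minimizer with $|\|\theta\|^2-q|\le\delta$ and $|2L_n(\theta)-u|\le\delta$.

**Lemma S4.** *The triple $(q,u,\mu)$ is excluded in each of the following cases:*

*(a) $\mu<\mathsf e(\xi',u\xi'')$;*

*(b) $\xi_1>0$, $q\le q_1$, $q<q_*$ and $\mu\ne-U'(q)$, where $U'(0)=-\infty$.*

*Proof.* In case (a), $\nu_{\xi',u\xi''}$ has positive mass below $-\mu$, and Lemma S1 applies.

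Consider (b). If $q=0$, use $\|\nabla L_n(0)\|^2\to\xi_0\xi_1/\alpha>0$. If $q>0$ and $u=0$, use Theorem 2 and Lemma S2(iii). By (a), we may now assume that $q,u>0$ and $\mu=\Lambda_{\xi',u\xi''}(k)$ with $k\le k_e$. Put

$$s_1=q\xi'/\xi,\qquad s_2=q\xi''/\xi',\qquad s=1+s_2-s_1.$$

Then $s_1,s_2,s>0$ and $s_1+s_2\le1$.

*A volume bound.* For small $\eta$, let $\mathcal B$ be the set of $\theta$ with

$$|\|\theta\|^2-q|\le\eta,\qquad|2L_n(\theta)-u|\le\eta,\qquad\|\nabla f_\mu(\theta)\|\le\eta^4(1+2\eta).$$

Suppose a $\delta$-local minimizer $\theta_0$ as in the definition exists, with $\delta\le\eta^5$. Put $H=\nabla^2f_\mu(\theta_0)$. By Taylor's theorem, $\mathcal B$ contains the ellipsoid

$$\{\theta_0+x:\|(|H|+\eta I_d)x\|\le\eta^4\}.$$

Its volume is that of the ball of radius $\eta^4$, divided by $\det(|H|+\eta I_d)$. For small $\delta$, Lemma S1 gives $d^{-1}\log\det(|H|+\eta I_d)\le\int\log(t+\mu+\eta)\,d\nu_{\xi',u\xi''}+\eta$.

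We next bound $\mathbb E\,\mathrm{vol}(\mathcal B)$. For fixed $\theta$ with $\|\theta\|^2=q$, the variable $2nL_n(\theta)/\xi$ is chi-square with $n$ degrees of freedom. Given $F(\theta)$ with $2L_n(\theta)=u$, the vector $\nabla f_\mu(\theta)$ is Gaussian with mean $(\mu+u\xi'/\xi)\theta$. Its variance is $u\xi'/n$ on $\theta^\perp$ and $su\xi'/n$ along $\theta$. Integrate these densities over the ball of squared radius $q+\eta$, whose volume is at most $(2\pi e(q+\eta)/d)^{d/2}$.

Markov's inequality now bounds the probability that $\theta_0$ exists by $e^{d(\Sigma+o_\eta(1))}+o(1)$, where

$$2\Sigma=1+\log\frac{\alpha q}{u\xi'}+2\int\log(t+\mu)\,d\nu_{\xi',u\xi''}-\alpha I(u/\xi)-\frac{\alpha q(\mu+u\xi'/\xi)^2}{su\xi'}.$$

*The exponent is negative.* Put

$$A=\frac{\alpha u\xi'k^2}q,\qquad B=\frac{u(1+k\xi')^2}\xi,\qquad w=\frac{k\xi'}{1+k\xi'},\qquad P=\alpha w(B-1).$$

Then $\alpha w^2=As_1/B$ and $\alpha k(\mu+u\xi'/\xi)=As+1-A+P$. Substituting (S2) gives

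$$2\Sigma=I(A)-\alpha I(B)-\frac{(A-1-P)^2}{As}.\tag{S15}$$

Condition (S1) reads $s_1/B+s_2\le1/A$.

Define $\omega$ on $[0,\infty)$ by

$$\frac1{\omega(x)}=\int_0^1\frac{1-t}{1-t+tx}\,dt.$$

Then $\omega(0)=1$, $\omega(1)=2$ and $I(x)=(x-1)^2/\{x\,\omega(1/x)\}$. The function $\omega$ is strictly increasing. It is strictly concave, because the Cauchy–Schwarz inequality gives $2\{(1/\omega)'\}^2<(1/\omega)(1/\omega)''$. Therefore

$$2A\Sigma=\frac{(A-1)^2}{\omega(1/A)}-\frac{P^2}{s_1\omega(1/B)}-\frac{(A-1-P)^2}s\le(A-1)^2\Big\{\frac1{\omega(1/A)}-\frac1{s_1\omega(1/B)+s}\Big\}.$$

By Jensen's inequality,

$$s_1\omega(1/B)+s=s_1\omega(1/B)+s_2\omega(1)+(1-s_1-s_2)\omega(0)\le\omega(s_1/B+s_2)\le\omega(1/A).$$

Equality throughout requires $B=1$, $s_1+s_2=1$ and $A=1$. So $\Sigma<0$ if $A\ne1$. If $A=1$ and $B\ne1$, then (S15) also gives $\Sigma<0$. Finally, $A=B=1$ means $u=U(q)$ and $k=\kappa(q)$. This implies $\mu=-U'(q)$, which (b) rules out. ∎

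**Lemma S5.** *Let $K\ge0$, and suppose $W(q)=U(q)+\frac23Kq^{3/2}$ is strictly convex on $[0,Q]$. Let $r(\lambda)$ and $2v(\lambda)$ be the minimizer and the minimum of $W(q)+\lambda q$ on $[0,Q]$. Fix $\lambda_{\min}$, positive if $K=0$. Suppose $(q,u,\lambda+K\sqrt q)$ is excluded whenever*

$$\lambda\ge\lambda_{\min},\qquad q<r(\lambda),\qquad u+\tfrac23Kq^{3/2}+\lambda q\ge2v(\lambda).\tag{S16}$$

*Then for each $\epsilon\in(0,1)$, Algorithm 1 applied to $L_n+\frac K3\|\theta\|^3$, with suitable dimension-free inputs, w.h.p. has objective at most $v(\lambda)+4\epsilon$ for all $\lambda\ge\lambda_{\min}$.*

*Proof.* The function $r$ is continuous and nonincreasing, and $v'=r/2$. Also $v(\lambda)\uparrow\xi_0/2$ as $\lambda\to\infty$, and $L_n(0)\to\xi_0/2$. For large $\lambda_{\max}$, the function $V$ of Theorem 1 thus satisfies $|V-v|\le\epsilon$ w.h.p., and the conclusion holds for $\lambda>\lambda_{\max}$. Assumption (A1) holds w.h.p. with dimension-free constants, by $L_n\ge0$ and the derivative bounds.

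If $\theta$ violates (3), then $(\|\theta\|^2,2L_n(\theta),\lambda)$ lies in the compact set defined by (S16) together with $q\le r(\lambda)-\epsilon/\ell$, $u\le C$ and $\lambda\le\lambda_{\max}$.

Near a point $(q,u,\lambda)$ of this set, compare the objective with $f_{\lambda+K\sqrt q}$. The gradients differ by a small multiple of $\theta$. The Hessians differ by a small multiple of the identity and a matrix of rank one. So exclusion holds on a neighborhood of the point. A finite cover gives one $\delta>0$ for which (3) holds w.h.p., and Theorem 1 applies. ∎

## S6 Proof of Theorem 3

By Theorem 2 and Lemmas S2 and S3, for each fixed $q\in(0,q_*)$ and $\eta>0$, w.h.p. $2L_n\ge U(q)-\eta$ on $\{\|\theta\|^2=q\}$. This is immediate for $q=0$ and $q\ge q_*$. A finite grid of radii and the derivative bounds therefore give, for each $\eta>0$, w.h.p.

$$2L_n(\theta)\ge U(\|\theta\|^2)-\eta\quad\text{for all }\theta\in\mathbb R^d.\tag{S17}$$

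(i) By (S17), $\inf f_\lambda\ge v(\lambda)-\eta$ for all $\lambda\ge0$.

For the upper bound, apply Lemma S5 with $K=0$, $Q=q_*$ and $\lambda_{\min}=\epsilon/q_*$. If $q<r(\lambda)$, strict convexity gives $\lambda<-U'(q)$. The triple $(q,u,\lambda)$ is then excluded in every case:

- If $q<q_1$, use Lemma S4(b).
- If $u<U(q)$, use (S17).
- Otherwise $\lambda<\mathsf e(\xi',U\xi'')\le\mathsf e(\xi',u\xi'')$, and Lemma S4(a) applies.

Hence $f_\lambda(\tilde\theta(\lambda))\le v(\lambda)+4\epsilon$ for all $\lambda\ge\lambda_{\min}$. For smaller $\lambda$,

$$f_\lambda(\theta_N)\le f_{\lambda_{\min}}(\theta_N)\le\lambda_{\min}q_*/2+4\epsilon\le v(\lambda)+5\epsilon.$$

Taking $\eta=\epsilon$ and rescaling $\epsilon$ proves (i).

(ii) Since $\alpha\le1$, we have $U'(q_*-)=-\mathsf e(\xi'(q_*),0)=0$. So $r=r(\lambda)$ lies in $(q_1,q_*)$, and $\lambda=\mathsf e(\xi'(r),U(r)\xi''(r))$.

By (i) and (S17), a global minimizer satisfies $(\|\theta\|^2,2L_n(\theta))\to(r,U(r))$ in probability. By Lemma S1, the spectrum of $\nabla^2f_\lambda$ at that point converges to an atomless law with left endpoint $0$. For each $\gamma>0$, there is thus w.h.p. an eigenvalue in $(0,\gamma)$. Expanding the PL inequality along the corresponding eigenvector shows that the PL constant is below $\gamma$.

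(iii) Lemma S3 gives $q_*<\infty$ and (6). The lower bound on $L_n$ follows from (S17). For the upper bound, fix $\lambda>0$ with $\lambda(q_*+\epsilon)\le2\epsilon$. Since $v(\lambda)\le\lambda q_*/2$, part (i) with accuracy $\lambda\epsilon/4$ gives

$$f_\lambda(\tilde\theta(\lambda))\le\lambda(q_*+\epsilon)/2.$$

Both terms of $f_\lambda$ are nonnegative, so this bounds the loss and the norm as claimed. ∎

## S7 Proof of Theorem 4

We first check that $U''\ge-C/\sqrt q$ on $(0,Q]\setminus\{q_1\}$. Below $q_1$, this follows from $U=\xi+q\xi'/\alpha-2\sqrt q\sqrt{\xi\xi'/\alpha}$. Above $q_1$, it follows from (S3), using $\kappa\le(\alpha U\xi'')^{-1/2}$ and $\xi'''^2\le C\xi''/q$. Hence $W$ is strictly convex on $[0,Q]$ for large $K$.

Take $\lambda_{\min}=-W'(Q)$, and consider a triple satisfying (S16). Write $r=r(\lambda)$. Then $\lambda=-W'(r)$, and

$$\mu:=\lambda+K\sqrt q=-U'(q)-g,\qquad g:=W'(r)-W'(q)>0.$$

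If $q<q_1$, Lemma S4(b) applies.

Let $q\ge q_1$. By (S16) and convexity, $U(q)-u\le g(r-q)$. The function $u\mapsto\mathsf e(\xi',u\xi'')$ is nondecreasing and concave, and $U$ is bounded away from zero on $[0,Q]$. So there is a constant $C_0$, independent of $K$, with

$$\mathsf e(\xi',U\xi'')-\mathsf e(\xi',u\xi'')\le C_0(U(q)-u)_+\le C_0\min\{g(r-q),\,U(q)\}.$$

If $r-q<1/C_0$, the right side is less than $g$. Otherwise $g\ge K/(2C_0\sqrt Q)-C$, and the right side is again less than $g$ when $K$ is large. Thus $\mu<\mathsf e(\xi',u\xi'')$, and Lemma S4(a) applies.

We may now use Lemma S5 with a small accuracy $\eta$. Fix $q\in[Q_0,Q]$, and put $\theta=\tilde\theta(-W'(q))$ and $q'=\|\theta\|^2$. The lemma gives

$$2L_n(\theta)\le U(q)+U'(q)(q'-q)-K\Big\{\tfrac23(q'^{3/2}-q^{3/2})-\sqrt q\,(q'-q)\Big\}+8\eta.$$

The term in braces is nonnegative. When $|q'-q|\ge\eta$, it is at least $c|q'-q|$ for some $c=c(\eta,Q)>0$. Since $L_n\ge0$, and $U$ and $U'$ are bounded on $[Q_0,Q]$, a large enough $K$ forces $|q'-q|<\eta$. Then $2L_n(\theta)\le U(q)+C\eta$, uniformly in $q$. This proves the first assertion.

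If $Q$ is regular, then so is every smaller positive value. Theorem 2, Lemma S2(iii) and a finite grid of radii give $\min_{\|\theta'\|^2=q}2L_n(\theta')\ge U(q)-\epsilon$ for all $q\in[Q_0,Q]$, w.h.p. The last assertion follows. ∎
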